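\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\av}{\mathbf a}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\wh}{\widehat{\mathbf w}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Analysis of Regularized Volume Sampling\\ via One Extra Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized volume sampling chooses $s$ out of $n$ input vectors so that the
ridge estimator fitted to their labels predicts well on all $n$ inputs.
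Derezi\'nski and Warmuth derived this guarantee from a bound on the expected
inverse of the sampled regularized Gram matrix. We show that the bound follows
from the formula for the sampler's normalizing constant, applied to the data
with one extra column. The proof is a scalar calculation. It removes the main
step of the original argument, an average of rank-one updates of a matrix
inverse, and needs no new tool in its place. We also settle the case of
statistical dimension below one, which the original proof of the error bounds
does not cover, and shorten the analysis of the running time.
\end{abstract}

\section{Introduction}

Let $\X\in\R^{d\times n}$ have columns $\x_1,\dots,\x_n$ with labels
$\y=\X^\top\w^*+\xib$, where $\w^*\in\R^d$ is unknown, $\E[\xib]=\mathbf 0$ and
$\Var[\xib]\preceq\sigma^2\I$. A learner who can pay for only $s$ labels picks a
set $S\subseteq[n]=\{1,\dots,n\}$ of that size, independently of the noise. From
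the corresponding columns $\X_S$ and labels $\y_S$ it computes the ridge estimator
\[
\wh(S)=\Z(S)^{-1}\X_S\y_S,
\qquad\text{where}\quad \Z(S)=\X_S\X_S^\top+\lambda\I .
\]
Throughout, $\lambda\ge0$ and $\Z([n])$ is invertible, which is a restriction
only when $\lambda=0$.

Derezi\'nski and Warmuth \cite{ridge} choose $S$ by elimination. Write
$S_{-i}=S\setminus\{i\}$. Beginning with $S=[n]$, the following step is repeated
until $|S|=s$:
\begin{equation}\label{eq:sampler}
\text{draw } i\in S \text{ with probability proportional to }
h_i(S)=\frac{\det\Z(S_{-i})}{\det\Z(S)},
\text{ and set } S\leftarrow S_{-i}.
\end{equation}
This is \emph{$\lambda$-regularized volume sampling}. Their main result is that,
for $\lambda\|\w^*\|^2\le\sigma^2$, the mean squared prediction error of $\wh(S)$
is at most $\sigma^2d_\lambda/(s-d_\lambda+1)$. Here $d_\lambda=d_\lambda([n])$
is the statistical dimension of the data, defined for any set of columns by
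\begin{equation}\label{eq:dim}
d_\lambda(S)=\sum_{i\in S}\x_i^\top\Z(S)^{-1}\x_i
=d-\lambda\tr\big(\Z(S)^{-1}\big).
\end{equation}
The substance of the result is an upper bound on the matrix $\E_S\,\Z(S)^{-1}$.

The proof in \cite{ridge} contains two calculations. One expands each
$\Z(S_{-i})^{-1}$ by the Sherman--Morrison formula and averages the resulting
matrices. The other evaluates the normalizing constant $\sum_i h_i(S)$. We observe
that the second calculation makes the first unnecessary. It shows that
\emph{adding a column raises the normalizing constant by at most one}. Now let
the added column be an arbitrary vector $\vv$. Up to a common factor, the new
column gets weight $1$ and each old weight $h_i(S)$ is multiplied by
$1+\vv^\top\Z(S_{-i})^{-1}\vv$. So the new normalizing constant contains exactly
the expectation that has to be bounded. Table~\ref{tab:compare} compares the two
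proofs.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Ingredient & \cite{ridge,journal} & here\\
\hline
Determinant of a rank-one update & yes & yes\\
Normalizing constant, monotonicity of $d_\lambda(S)$ & yes & yes\\
Chaining over the removals & yes & yes\\
Inverse of a rank-one update (Sherman--Morrison) & yes & no\\
Evaluation of a matrix-valued average & yes & no\\
Bias--variance bounds & two, with traces & one, scalar
\end{tabular}
\caption{What the proofs of the statistical guarantees use.}
\label{tab:compare}
\end{table}

\subsection{Related work}

For $\lambda=0$, procedure \eqref{eq:sampler} returns $S$ with probability
proportional to $\det(\X_S\X_S^\top)$. The expected trace of
$(\X_S\X_S^\top)^{-1}$ under this distribution was bounded in \cite{avron}, with
the factor $\frac{n-d+1}{s-d+1}$ known earlier for greedy removal \cite{dehoog}.
The matrix version is in \cite{unbiased}. For $\lambda>0$, the only proof we know
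is that of \cite{ridge}, which is repeated in the journal version \cite{journal}.
We keep its formula for the normalizing constant and its plan of analyzing one
removal at a time.

Two earlier arguments are close to our use of an extra column, both for
$\lambda=0$. Derezi\'nski, Warmuth and Hsu \cite[Appendix B.2]{leveraged} express
$\vv^\top\mathbf A^{-1}\vv$ through $\det(\mathbf A+\vv\vv^\top)$, as we do. They
then sum over all samples by the Cauchy--Binet formula. That step needs a closed
form for the distribution, whereas for $\lambda>0$ the probability of a run of
\eqref{eq:sampler} depends on the order of the removals. Sums of volumes over
single column exchanges also occur in the study of maximum volume submatrices;
see Kozyrev and Osinsky \cite[equation (1)]{kozyrev}. Our step is to read such a
sum as the normalizing constant of a larger regularized problem, where
monotonicity of the statistical dimension controls it.

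Other regularized determinantal distributions are studied in
\cite{bayesian,rhee,tanti}. They have explicit probabilities and differ from
\eqref{eq:sampler}.

\subsection{Main results}

We give shorter proofs of both guarantees in \cite{ridge}:
\begin{enumerate}
\item \textbf{Statistical}: the matrix inequality and the error bounds for ridge
regression, with the same constants. This is the main purpose of the paper.
\item \textbf{Algorithmic}: the running time of the sampler, with a slightly
better dependence on the failure probability.
\end{enumerate}
We do not revisit the lower bounds of \cite{ridge}. The central statement is the
following.

\begin{theorem}[{\cite[Theorem 1]{ridge}}]\label{thm:inverse}
Let $s$ be an integer with $d_\lambda\le s\le n$. The set $S$ returned by
\eqref{eq:sampler} satisfies
\[
\E_S\,(\X_S\X_S^\top+\lambda\I)^{-1}\preceq
\frac{n-d_\lambda+1}{s-d_\lambda+1}\,(\X\X^\top+\lambda\I)^{-1}.
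\]
\end{theorem}

It leads to bounds on the mean squared prediction error and the mean squared
error.

\begin{theorem}[{\cite[Theorem 2]{ridge}}]\label{thm:ridge}
In the setting of Theorem~\ref{thm:inverse}, assume
$\lambda\|\w^*\|^2\le\sigma^2$. Unless both $s=n$ and $d_\lambda<1$,
\begin{align*}
\textup{(MSPE)}&&
\E_S\E_{\xib}\,\frac1n\|\X^\top(\wh(S)-\w^*)\|^2
&\le\frac{\sigma^2d_\lambda}{s-d_\lambda+1},\\
\textup{(MSE)}&&
\E_S\E_{\xib}\,\|\wh(S)-\w^*\|^2
&\le\frac{\sigma^2n\tr\big((\X\X^\top+\lambda\I)^{-1}\big)}{s-d_\lambda+1}.
\end{align*}
With the right sides multiplied by $(n-d_\lambda+1)/n$, both bounds hold without
exception.
\end{theorem}

The exception, in which no subsampling takes place, is not stated in \cite{ridge},
but it is necessary. Take $n=d=s=1$ and $\X=\w^*=\lambda=\sigma^2=\Var[\xi]=1$.
Then $d_\lambda=1/2$ and $\wh(S)-\w^*=(\xi-1)/2$, so both left sides equal $1/2$
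and both right sides equal $1/3$. The proof in \cite{ridge} ends by using
$n-d_\lambda+1\le n$, and therefore covers $d_\lambda\ge1$. We also prove the
bounds for $d_\lambda<1$ and every $s<n$.

The last statement concerns the algorithm of \cite{ridge}.

\begin{theorem}\label{thm:time}
Let $0<\delta<1$ and $0\le s\le n$, with $s\ge d$ if $\lambda=0$. Procedure
\eqref{eq:sampler} has an exact implementation that, with probability at least
$1-\delta$, takes time
\[
O\big((n+d+\log(1/\delta))\,d^2\big).
\]
If $n\le2d$, it always takes time $O(d^3)$.
\end{theorem}

This implies \cite[Theorem 4]{ridge}, which has $\log(n/d)\log(1/\delta)$ in place
of $\log(1/\delta)$.

Section~\ref{sec:stat} proves Theorems~\ref{thm:inverse} and~\ref{thm:ridge},
Section~\ref{sec:alg} proves Theorem~\ref{thm:time}, and
Section~\ref{sec:concl} concludes.

\section{Statistical guarantees}\label{sec:stat}

We use two textbook facts about a positive definite matrix $\Z$. Its inverse
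decreases when $\Z$ increases in the order $\preceq$, and
\begin{equation}\label{eq:det}
\det(\Z\pm\vv\vv^\top)=(1\pm\vv^\top\Z^{-1}\vv)\det\Z .
\end{equation}

\subsection{Proof of Theorem \ref{thm:inverse}}

By \eqref{eq:det}, $h_i(S)=1-\x_i^\top\Z(S)^{-1}\x_i$. So for any collection of
columns with $\Z(S)$ invertible, the normalizing constant is
\begin{equation}\label{eq:norm}
M(S)=\sum_{i\in S}h_i(S)=|S|-d_\lambda(S).
\end{equation}
By \eqref{eq:dim}, adding columns cannot decrease $d_\lambda(S)$. In particular
$M(S)\ge|S|-d_\lambda>0$ while $|S|>s$. Thus the sampler is well defined, and it
visits only sets with $\Z(S)$ invertible.

Fix $\vv\in\R^d$ and put $q(S)=\vv^\top\Z(S)^{-1}\vv$. Consider a step of the
sampler from the set $S$, and write $M=M(S)$. Add the extra column $\x_0=\vv$ and
let $T=S\cup\{0\}$. Since $d_\lambda(T)\ge d_\lambda(S)$, formula \eqref{eq:norm}
gives $M(T)\le M+1$. Hence, by \eqref{eq:det},
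\begin{align*}
(M+1)\big(1+q(S)\big)
&\ \ge\ M(T)\,\frac{\det\Z(T)}{\det\Z(S)}
\ =\ \sum_{i\in T}\frac{\det\Z(T_{-i})}{\det\Z(S)}\\
&\ \ge\ 1+\sum_{i\in S:\,h_i(S)>0}h_i(S)\big(1+q(S_{-i})\big)
\ =\ 1+M+M\,\E_i\,q(S_{-i}).
\end{align*}
In the second line, the leading $1$ is the term $i=0$. The other terms use
$\Z(T_{-i})=\Z(S_{-i})+\vv\vv^\top$, and any omitted terms are nonnegative.
Subtracting $M+1$ and dividing by $M$,
\[
\E_i\,q(S_{-i})\le\Big(1+\frac1M\Big)q(S)
\le\frac{|S|-d_\lambda+1}{|S|-d_\lambda}\,q(S).
\]
That is, no removal increases the expectation of
$\Phi(S)=(|S|-d_\lambda+1)\,q(S)$. So the final set satisfies
$\E_S\,\Phi(S)\le\Phi([n])$. As $\vv$ was arbitrary, this is the theorem. \qed

\subsection{Proof of Theorem \ref{thm:ridge}}

Keep $\vv$, $q$ and $\Phi$ as above. We make the usual bias--variance estimate
(compare \cite{ridge,tanti}) in the single direction $\vv$. For a fixed set $S$ we
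have $\wh(S)-\w^*=\Z(S)^{-1}(\X_S\xib_S-\lambda\w^*)$. With $\uu=\Z(S)^{-1}\vv$,
\begin{align*}
\E_{\xib}\big(\vv^\top(\wh(S)-\w^*)\big)^2
&=\Var[\uu^\top\X_S\xib_S]+\lambda^2(\uu^\top\w^*)^2\\
&\le\sigma^2\|\X_S^\top\uu\|^2+\sigma^2\lambda\|\uu\|^2
=\sigma^2\uu^\top\Z(S)\uu=\sigma^2q(S),
\end{align*}
where we used Cauchy--Schwarz and $\lambda\|\w^*\|^2\le\sigma^2$. By
Theorem~\ref{thm:inverse}, with $N=n-d_\lambda+1$,
\begin{equation}\label{eq:direction}
\E_S\E_{\xib}\big(\vv^\top(\wh(S)-\w^*)\big)^2
\le\frac{\sigma^2N}{s-d_\lambda+1}\,\vv^\top\Z([n])^{-1}\vv .
\end{equation}
Average \eqref{eq:direction} over $\vv=\x_1,\dots,\x_n$ for MSPE, and sum it over
the standard basis of $\R^d$ for MSE. This gives both bounds with the factor
$N/n$, which is at most $1$ when $d_\lambda\ge1$.

It remains to treat the case $d_\lambda<1$, $s<n$, which the argument of
\cite{ridge} does not reach. Here we estimate the first removal separately. Let
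$S=[n]$ and $h_i=h_i(S)$. Cauchy--Schwarz gives
$\x_i\x_i^\top\preceq(\x_i^\top\Z(S)^{-1}\x_i)\,\Z(S)$, that is,
$\Z(S_{-i})\succeq h_i\Z(S)$. Thus $h_i\,q(S_{-i})\le q(S)$ whenever $h_i>0$.
Since $M([n])=n-d_\lambda$,
\[
\E_i\,\Phi(S_{-i})=\sum_{i:\,h_i>0}h_i\,q(S_{-i})\le n\,q([n]).
\]
Later removals do not increase the expectation of $\Phi$, so
\eqref{eq:direction} holds with $N=n$. \qed

\section{Algorithms}\label{sec:alg}

We recall the combination of FastRegVol and RegVol from \cite{ridge}. It stores
$\W=\Z(S)^{-1}$, so that one weight $h_i=1-\x_i^\top\W\x_i$ costs $O(d^2)$. To
\emph{remove} $i$, it sets
\[
S\leftarrow S_{-i},\qquad \av\leftarrow\W\x_i/\sqrt{h_i},\qquad
\W\leftarrow\W+\av\av^\top .
\]
This update is the Sherman--Morrison formula, which is needed only for the
implementation.

\begin{enumerate}
\item Set $S\leftarrow[n]$ and $\W\leftarrow\Z([n])^{-1}$.
\item While $|S|>\max\{s,2d\}$, make a \emph{trial}: draw $i\in S$ uniformly,
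compute $h_i$, and remove $i$ with probability $h_i$.
\item If $|S|>s$, compute $h_j$ for all $j\in S$. Then, while $|S|>s$, draw
$i\in S$ with probability proportional to $h_i$, remove it, and set
$h_j\leftarrow h_j-(\x_j^\top\av)^2$ for all $j\in S$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:time}}

The weights lie in $[0,1]$, and in both loops the next index removed has
probability proportional to $h_i(S)$. So the output is distributed as in
\eqref{eq:sampler}. Step~1 costs $O((n+d)d^2)$. Step~3 acts on at most $2d$
columns and costs $O(d^3)$. Step~2 is skipped if $n\le2d$, and otherwise costs
$O(d^2)$ per trial.

We count the trials with a standard exponential moment bound. By \eqref{eq:norm},
whatever the past, a trial succeeds with probability
$M(S)/|S|\ge1-d/|S|\ge1/2$. Let $A_k$ be the number of successes in the first $k$
trials, padding the sequence with successes once Step~2 has ended. Conditioning on
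one trial at a time gives $\E\,2^{-A_k}\le(3/4)^k\le2^{-k/3}$. If Step~2 needs
more than $k$ trials, then $A_k<n$. By Markov's inequality this has probability at
most $2^{n-k/3}$, which is at most $\delta$ for
$k=\lceil3n+3\log_2(1/\delta)\rceil$. \qed

\section{Conclusions}\label{sec:concl}

The guarantees of regularized volume sampling rest on the identity
$M(S)=|S|-d_\lambda(S)$. Comparing $S$ with the set that has one extra column
shows that a removal inflates the expected inverse by a factor of at most
$1+1/M(S)$. Comparing $S$ with $[n]$ bounds that factor in terms of $d_\lambda$.
The same identity gives the acceptance rate of the rejection sampler.

\end{document}
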